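# BOOTSTRAP PENALTY CHOICE FOR THE LASSO IN HIGH DIMENSIONS, WITH LIMITS ON THE RESAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

Abstract: Hall, Lee and Park (2009) chose a separate lasso penalty for each of $p$ coefficients by minimizing an $m$-out-of-$n$ bootstrap estimate of mean squared error, and proved the oracle property for fixed $p$. We prove it for growing $p$. Suppose the covariates are bounded, the full and resample designs are well conditioned, the errors have exponential tails, and the $s$ nonzero coefficients are not too small. Then it suffices that $m$ exceed $p$ by a power of $\log n$, be at most a small multiple of $n/(\log p)^2$, and be of smaller order than $n/(s\log p)$. The last restriction disappears if the bootstrap is applied to prediction error. For orthonormal designs and normal errors we locate the upper limit exactly, at $0.3598\ldots\times n/(\log q)^2$, where $q\to\infty$ is the number of zero coefficients. A correlated example shows that $m=o(n/s)$ can be necessary. With normal resampling, sub-Gaussian errors and a sufficiently accurate pilot estimator, the oracle property extends to $p$ much larger than $n$.

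Key words and phrases: High-dimensional regression, lasso, $m$-out-of-$n$ bootstrap, oracle property, phase transition, variable selection, zero-bias transformation.

## 1. Introduction

The lasso of Tibshirani (1996) can perform as well as least squares on the true submodel, provided that redundant variables are penalized heavily and the others lightly. Zou (2006) arranged this by prescribing the form of the penalties. Hall, Lee and Park (2009) showed that no prescription is needed: one can minimize an $m$-out-of-$n$ bootstrap estimate of mean squared error over all $p$ penalties at once. Their Theorem 3 gives the oracle property when $p$ is fixed, $m\to\infty$ and $m=O\{n/(\log n)^{1+\eta}\}$ for some $\eta>0$. They remarked that $p$ could diverge if the number $s$ of nonzero coefficients stayed fixed, but gave no rate.

Growing dimension changes the problem. There is no limiting experiment in which to identify the optimal penalties, and the criterion is a nonconvex function of $p$ variables. Moreover, the pilot estimator's errors at the zero coefficients contribute a term of order $(p-s)m/n$ to the standardized criterion. That term may diverge, while one penalty that is too small can spoil variable selection.

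We overcome these difficulties with a finite-sample description of every near-minimizer of the criterion (Theorem 1). It leads to the following results.

- For well-conditioned designs, and under conditions on error tails and signal strength, the method has the oracle property if $m$ is somewhat larger than $p$, $m(\log p)^2/n$ is small and $ms\log p=o(n)$. With exponential tails and $s=O(\log n)$, this permits $p=o\{n/(\log n)^{11}\}$. If prediction error is bootstrapped instead, there is no restriction on $s$ (Theorem 2).
- Upper limits of this kind are unavoidable. For orthonormal designs and normal errors, with $q\to\infty$ zero coefficients, selection passes from success to failure at $m=\kappa^2n/\{4(\log q)^2\}$, where $\kappa\tanh\kappa=1$. For a design with correlated pairs, the oracle property also requires $ms=o(n)$ (Theorem 3).
- If the bootstrap errors are normal, the true errors sub-Gaussian and the pilot accurate enough, then $p$ may exceed $n$. With a lasso pilot, normal errors, standard design conditions and boundedly many fixed nonzero coefficients, $\log p=o(n^{1/3})$ is permitted (Theorem 4).

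We know of no earlier result on this method in growing dimension; see Wu and Wang (2020) for a survey of tuning rules. Shao (1996) used small resamples for model selection in fixed dimension. Chatterjee and Lahiri (2011) chose a single penalty by a modified bootstrap, also in fixed dimension. Chatterjee and Lahiri (2013) bootstrapped the adaptive lasso in growing dimension, with prescribed weights. Chetverikov and Sørensen (2021) bootstrapped the score to set one penalty level, and obtained estimation rates. Fan and Tang (2013) and Feng and Yu (2019) gave rules that find the true model when it lies on a given solution path. High-dimensional oracle properties for penalties of prescribed form were proved by Huang, Ma and Zhang (2008), Zhang (2010) and Fan, Xue and Zou (2014). Several of those methods tolerate smaller coefficients than we do. They do not address the unrestricted choice of $p$ penalties.

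Our proofs use several known ideas. The link between covariance and the number of selected variables is due to Zou, Hastie and Tibshirani (2007), and was used to bound model size by Chetverikov, Liao and Chernozhukov (2021). To handle resampled residuals we use the zero-bias transformation of Goldstein and Reinert (1997), which Fathi, Goldstein, Reinert and Saumard (2022) applied to risk estimation. The final check of the Kuhn–Tucker conditions is standard; see Wainwright (2009). Related expansions of soft-thresholding risk for weak signals appear in Guo, Weng and Maleki (2022).

## 2. Model and Bootstrap Methods

### 2.1. Model and estimator

We observe

$$Y_i=\beta_0+x_i^{\mathrm T}\beta^0+\epsilon_i,\qquad 1\le i\le n. \tag{2.1}$$

The $x_i$ are nonrandom $p$-vectors with $\sum_ix_i=0$, and we put $\Sigma=n^{-1}\sum_ix_ix_i^{\mathrm T}$. The errors are independent draws from a fixed distribution with mean zero and variance $\sigma^2\in(0,\infty)$. The dimension, the design and $\beta^0$ may depend on $n$.

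Let $\mathcal A=\{j:\beta_j^0\ne0\}$, let $\mathcal N$ be its complement, and put $s=|\mathcal A|$, $q=|\mathcal N|$ and $\beta_{\min}=\min_{j\in\mathcal A}|\beta_j^0|$. Write $\hat\beta^{\rm or}$ for the least-squares estimator constrained to vanish on $\mathcal N$. The symbol $\|\cdot\|$ denotes Euclidean or operator norm, and $\|u\|_Q^2=u^{\mathrm T}Qu$.

For $\lambda\in[0,\infty]^p$, with the convention $\infty\cdot0=0$, the lasso criterion is

$$S_\lambda(\beta)=\sum_{i=1}^n(Y_i-\bar Y-x_i^{\mathrm T}\beta)^2+\sum_{j=1}^p\lambda_j|\beta_j|.$$

We say that an estimator $\bar\beta$ has the oracle property if

$$P(\operatorname{sgn}\bar\beta=\operatorname{sgn}\beta^0)\to1\quad\text{and}\quad n^{1/2}\|\bar\beta-\hat\beta^{\rm or}\|\to0\ \text{ in probability}. \tag{2.2}$$

This requires agreement with the oracle for all linear combinations of the coefficients simultaneously.

### 2.2. Bootstrap algorithm

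Except in Section 3.5, the pilot $\tilde\beta$ is the least-squares estimator, $\hat\epsilon_1,\ldots,\hat\epsilon_n$ are its residuals, and $\hat\sigma^2=n^{-1}\sum_i\hat\epsilon_i^2$. Given $m\le n$, draw $\epsilon_1^*,\ldots,\epsilon_m^*$ with replacement from the residuals, and set $Y_i^*=\bar Y+x_i^{\mathrm T}\tilde\beta+\epsilon_i^*$. Let $\bar x_m$ be the mean of $x_1,\ldots,x_m$, and put

$$G=m^{-1}\sum_{i\le m}(x_i-\bar x_m)(x_i-\bar x_m)^{\mathrm T}.$$

Let $\hat\beta^*$ minimize

$$\sum_{i=1}^m\{Y_i^*-\bar Y^*-(x_i-\bar x_m)^{\mathrm T}\beta\}^2+\sum_{j=1}^p\lambda_j|\beta_j|.$$

With $\mathcal Z$ denoting the data, and $Q$ equal to either $I$ or $G$, define

$$\widehat{\rm MSE}(\lambda)=E\big(\|\hat\beta^*-\tilde\beta\|_Q^2\,\big|\,\mathcal Z\big).$$

We set this to infinity if $\hat\beta^*$ is not almost surely unique, which can happen only for singular $G$. Given a tolerance $\tau\ge0$, take any $\tilde\lambda\in[0,\infty]^p$ satisfying the inequality below, and rescale it:

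$$\widehat{\rm MSE}(\tilde\lambda)\le\inf_\lambda\widehat{\rm MSE}(\lambda)+\frac{\hat\sigma^2\tau}{m},\qquad\hat\lambda=\Big(\frac nm\Big)^{1/2}\tilde\lambda. \tag{2.3}$$

The final estimator $\bar\beta$ minimizes $S_{\hat\lambda}$. For nonsingular $G$ the infimum is attained, by continuity and compactness.

The case $Q=I$, $\tau=0$ is the algorithm of Hall, Lee and Park (2009). The only difference is that we recenter the $m$ design points, so that the intercept is fitted in the resample as it is in the sample. The choice $Q=G$ replaces estimation error by prediction error.

## 3. Theoretical Properties

### 3.1. Optimal penalties under local perturbations

We begin with a standardized problem that involves no resampling. Let $X$ be an $m\times p$ matrix with rows $X_i^{\mathrm T}$ and columns summing to zero, and put $G=X^{\mathrm T}X$. Let $y=X\theta+e$, where the $e_i$ are independent and identically distributed with mean 0 and variance 1. For $t\in[0,\infty]^p$ define

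$$b=b(t)=\operatorname{argmin}_u\Big\{\tfrac12\|y-Xu\|^2+\sum_jt_j|u_j|\Big\},\qquad R(t)=E\|b-\theta\|_Q^2,$$

with $R(t)=\infty$ if $b$ is not almost surely unique. Conditional on $\mathcal Z$, the bootstrap has this form, with

$$X_i=\frac{x_i-\bar x_m}{m^{1/2}},\quad\theta=\frac{m^{1/2}\tilde\beta}{\hat\sigma},\quad e_i=\frac{\epsilon_i^*}{\hat\sigma},\quad t=\frac{\lambda}{2\hat\sigma m^{1/2}},\quad R=\frac{m\,\widehat{\rm MSE}}{\hat\sigma^2}. \tag{3.1}$$

Split the indices into a set $\mathcal A$ of $s$ large coefficients and a set $\mathcal N$ of small ones. After changing the signs of columns, we may suppose that $\theta_{\min}=\min_{j\in\mathcal A}\theta_j>0$. Put

$$\Gamma=G_{\mathcal{AA}}^{-1}G_{\mathcal{AN}},\qquad H=G_{\mathcal{NN}}-G_{\mathcal{NA}}\Gamma,\qquad h=\max_i\|X_i\|^2.$$

We measure the perturbation $\theta_{\mathcal N}$ by

$$\delta=\begin{cases}\|\theta_{\mathcal N}\|_\infty+\|\Gamma\theta_{\mathcal N}\|&\text{if }Q=I,\\ \|H\theta_{\mathcal N}\|_\infty+\|\Gamma\theta_{\mathcal N}\|_\infty&\text{if }Q=G.\end{cases}$$

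If $Q=I$, let $\mu$ minimize $\|\Gamma\theta_{\mathcal N}-G_{\mathcal{AA}}^{-1}\mu\|$ over $s$-vectors with nonnegative components. If $Q=G$, let $\mu=0$.

**Theorem 1.** *For each $K\ge1$ there are constants $c_0,C_0>0$ with the following property. Suppose that $T>0$ satisfies $T^2\ge C_0\log(2p)$ and $C_0T\delta\le1$, and that one of the following holds.*

*(B) The eigenvalues of $G$ lie in $[K^{-1},K]$, $|e_i|\le M$, $C_0hM^2T^{14}\le1$, and $\theta_{\min}\ge C_0T$.*

*(N) $Q=I$, the $e_i$ are normal, the eigenvalues of $G_{\mathcal{AA}}$ lie in $[K^{-1},K]$, $G_{jj}\le K$ and $H_{jj}\ge K^{-1}$ for $j\in\mathcal N$, and $\theta_{\min}\ge C_0(T+s^{1/2})$.*

*Then every $t$ with $R(t)\le\inf R+\exp(-T^2)$ satisfies*

$$\min_{j\in\mathcal N}t_j\ge c_0T,\qquad\|t_{\mathcal A}-\mu\|\le\exp(-c_0T^2). \tag{3.2}$$

The theorem does not require $\|\theta_{\mathcal N}\|$ to be small, and this is what permits large $p$. Case (N) places no restriction on the correlations among the variables in $\mathcal N$.

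### 3.2. Why $m=o(n)$ is no longer enough

This subsection is informal; the corresponding proofs are in Section 4.4.

Consider an orthonormal design, and put $z_j=n^{1/2}\tilde\beta_j/\hat\sigma$. A zero coefficient appears in the bootstrap as a small mean $\theta_j=(m/n)^{1/2}z_j$. The best soft threshold for such a mean is about $\kappa/|\theta_j|$, where $\kappa=1.1996\ldots$ is the positive solution of $\kappa\tanh\kappa=1$. Thus the bootstrap produces penalties inversely proportional to $|\tilde\beta_j|$, like those of Zou (2006).

Variable $j$ is then discarded when $z_j^2$ is less than about $\kappa(n/m)^{1/2}$. The largest of the $q$ values of $z_j^2$ is about $2\log q$, which explains an upper limit of order $n/(\log q)^2$ for $m$.

Correlation has a second effect. Deleting the variables in $\mathcal N$ from the bootstrap model biases the others by $\Gamma\theta_{\mathcal N}$. When $Q=I$, the criterion offsets that bias by placing penalties $\mu$ on $\mathcal A$. No such bias exists in (2.1), so these penalties introduce one, whose standardized size can be of order $(ms/n)^{1/2}$. When $Q=G$ we have $\mu=0$, and the effect is absent.

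### 3.3. Theory for the $m$-out-of-$n$ bootstrap

Let $\ell=\ell_n$ satisfy $\ell\ge\log p$ and $\ell\to\infty$. If $p\to\infty$ one can take $\ell=\log p$. We assume that, for a fixed $K\ge1$ and a sequence $M_n\ge1$,

$$\text{the eigenvalues of $\Sigma$ and $G$ lie in }[K^{-1},K],\qquad\max_i\|x_i\|^2\le Kp, \tag{3.3}$$

$$nP(|\epsilon_1|>\sigma M_n)\to0,\qquad pM_n^2\ell^7=o(m). \tag{3.4}$$

**Theorem 2.** *Assume (3.3) and (3.4). Let $C_1$ be a sufficiently large constant, depending only on $K$, and suppose that $\tau\le\exp(-C_1\ell)$ and*

$$\frac{C_1\sigma^2\ell}{\beta_{\min}^2}\le m\le\frac{n}{C_1\ell^2}. \tag{3.5}$$

*If $Q=I$, suppose also that $ms\ell=o(n)$. Then:*

*(a) $P\{\min_{j\in\mathcal N}\hat\lambda_j\ge\sigma(n\ell)^{1/2}\}\to1$ and $\|\hat\lambda_{\mathcal A}\|=o_p(n^{1/2})$;*

*(b) $P(\operatorname{sgn}\bar\beta=\operatorname{sgn}\beta^0)\to1$;*

*(c) $n^{1/2}\|\bar\beta-\hat\beta^{\rm or}\|$ is $O_p\{(ms/n)^{1/2}+\exp(-\ell)\}$ if $Q=I$, and $O_p\{\exp(-\ell)\}$ if $Q=G$.*

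*In particular (2.2) holds, and for any nonrandom, nonzero $s$-vectors $a=a_n$,*

$$\frac{n^{1/2}a^{\mathrm T}(\bar\beta-\beta^0)_{\mathcal A}}{\sigma(a^{\mathrm T}\Sigma_{\mathcal{AA}}^{-1}a)^{1/2}}\to{\rm N}(0,1)\quad\text{in distribution}.$$

To see the range of dimensions covered, take $\ell=\log n$, let $\beta_{\min}$ be bounded away from zero, and suppose that either $Q=G$ or $s=O(\log n)$. If the errors have exponential tails, $M_n$ can be a multiple of $\log n$, and the growth conditions on $m$ can be met whenever $p=o\{n/(\log n)^{11}\}$. If $E|\epsilon_1|^\nu<\infty$ with $\nu>2$, take $M_n=n^{1/\nu}$; they can then be met whenever $p=o\{n^{1-2/\nu}/(\log n)^9\}$. No irrepresentability condition is needed, and for $Q=G$ the model need not be sparse.

There are two limitations. First, (3.5) requires $\beta_{\min}^2$ to be at least of order $\ell^3/n$, whereas folded concave penalties can succeed at order $\ell/n$. Second, although a tolerance is allowed in (2.3), we do not address the cost of computing $\tilde\lambda$.

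For fixed $p$, finite variance suffices and no logarithmic restriction on $m$ is needed. The penalties below converge in probability; Hall, Lee and Park obtained almost sure convergence under their stronger condition on $m$.

**Corollary.** *Let $p$ and $\beta^0$ be fixed, and assume (3.3). If $m\to\infty$, $m=o(n)$ and $\tau\to0$, then (2.2) holds. Moreover, $\hat\lambda_j/n^{1/2}$ converges in probability to infinity for $j\in\mathcal N$, and to zero for $j\in\mathcal A$.*

### 3.4. Limits on the resample size

The next result shows that the order $n/\ell^2$ in (3.5) cannot be improved in general. It also shows that the condition $ms\ell=o(n)$ cannot be weakened by more than the factor $\ell$.

**Theorem 3.** *Let $Q=I$ and $\tau=0$. Assume that the errors $\epsilon_i$ are normal, and that (3.3), (3.4) and the lower bound in (3.5) hold, with $C_1$ sufficiently large.*

*(a) Suppose that $\Sigma=G=I$, $q\to\infty$ and $m(\log q)^2/n\to\alpha\in[0,\infty]$. If $\alpha<\kappa^2/4=0.3598\ldots$, then (2.2) holds. If $\alpha>\kappa^2/4$, then $P(\bar\beta_{\mathcal N}=0)\to0$.*

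*(b) Suppose that $p=2s\to\infty$, $\mathcal A=\{1,\ldots,s\}$, $\beta_j^0>0$ on $\mathcal A$, the upper bound in (3.5) holds, and*

$$\Sigma=G=\begin{pmatrix}I_s&\frac12I_s\\ \frac12I_s&I_s\end{pmatrix}.$$

*Then*

$$\Big(\frac ns\Big)^{1/2}\sum_{j\le s}(\bar\beta_j-\hat\beta_j^{\rm or})=-\{1+o_p(1)\}\,\sigma\Big(\frac{ms}{6\pi n}\Big)^{1/2}+o_p(1), \tag{3.6}$$

*and (2.2) holds if and only if $ms=o(n)$.*

Such designs exist whenever $p<\min(m,n-m)$. For (a), take $x_{ij}=2^{1/2}\cos\{\pi j(i-\frac12)/m\}$ for $i\le m$, and use the analogous construction on the other $n-m$ points. For (b), multiply these vectors by $\Sigma^{1/2}$.

By (a), the choice $m\sim n/(\log n)^{3/2}$, which is valid for fixed $p$, fails when $p$ and $q$ are of order $n^{1/2}$. Since $m>p$, part (b) shows that the original criterion needs $s=o(n^{1/2})$ for the paired design. By Theorem 2, the prediction criterion does not.

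### 3.5. More variables than observations

When $p>n$ the least-squares pilot is unavailable. We now allow a general pilot $\tilde\beta$ and any consistent estimator $\hat\sigma$ of $\sigma$, and draw the $\epsilon_i^*$ from the ${\rm N}(0,\hat\sigma^2)$ distribution. The rest of the algorithm is unchanged, with $Q=I$.

**Theorem 4.** *Assume that $E\exp(u\epsilon_1)\le\exp(K\sigma^2u^2)$ for all real $u$, and that the eigenvalues of $\Sigma_{\mathcal{AA}}$ and $G_{\mathcal{AA}}$ lie in $[K^{-1},K]$. Assume also that $\Sigma_{jj}\le K$, $G_{jj}\le K$ and $H_{jj}\ge K^{-1}$ for $j\in\mathcal N$, and that*

$$\|\tilde\beta-\beta^0\|_\infty+\|\Gamma\tilde\beta_{\mathcal N}\|=O_p(r_n).$$

*Suppose that $mr_n^2\ell\to0$, $m\beta_{\min}^2\ge C_1\sigma^2(s+\ell)$ and $0<\tau\le\exp(-C_1\ell)$, where $C_1$ is sufficiently large, depending only on $K$. Then $\bar\beta$ is unique with probability tending to 1, (2.2) holds, and*

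$$n^{1/2}\|\bar\beta-\hat\beta^{\rm or}\|=O_p\{m^{1/2}r_n+\exp(-\ell)\}.$$

For example, let the errors be normal and $p\to\infty$, and let $\tilde\beta$ be an ordinary lasso. Under their restricted eigenvalue condition RE$(s,s,3)$, with constant bounded away from zero, and with their choice of penalty, Bickel, Ritov and Tsybakov (2009, Theorem 7.2) showed that $\|\tilde\beta-\beta^0\|$ and $s^{-1/2}\|\tilde\beta-\beta^0\|_1$ are both $O_p\{(s\log p/n)^{1/2}\}$.

Suppose also that the $s\times s$ principal submatrices of $G$ have bounded norm. Splitting a vector $u$ into blocks of size $s$, in decreasing order of magnitude, then gives $\|\Gamma u\|\le C(\|u\|+s^{-1/2}\|u\|_1)$. Hence we can take $r_n=(s\log p/n)^{1/2}$. For $\beta_{\min}$ bounded away from zero, the growth conditions on $m$ can be met whenever $s(s+\log p)(\log p)^2=o(n)$.

## 4. Technical Arguments

Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line.

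### 4.1. Proof of Theorem 1

The constant $C_0$ is chosen last, and $c$ and $C$ do not depend on it. We write $\rho$ for any quantity bounded in absolute value by $C(pT)^C\exp(-cT^2)$. Since $T^2\ge C_0\log(2p)$, such a quantity is at most $\exp(-cT^2/2)$ once $C_0$ is large. Vectors of length $p$ are written as pairs, with the $\mathcal A$ part first.

Under (B), a *linear form* means a variable $a^{\mathrm T}X^{\mathrm T}e$ with $a$ nonrandom and $\|a\|\le C$. Its variance is at most $C$, and its summands are bounded by $Ch^{1/2}M\le CT^{-7}$. Its fourth moment is therefore at most $C$, and by Bernstein's inequality it exceeds $T$ in absolute value with probability $\rho$.

*Step 1: Decomposition of the risk.* Fix $t$ with $R(t)<\infty$. Let $X_{\mathcal A}$ and $X_{\mathcal N}$ be the two blocks of columns of $X$, and define

$$\zeta=G_{\mathcal{AA}}^{-1}X_{\mathcal A}^{\mathrm T}e,\qquad U=(X_{\mathcal N}-X_{\mathcal A}\Gamma)^{\mathrm T}e,\qquad V=U+H\theta_{\mathcal N}+\Gamma^{\mathrm T}\mu,$$

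$$D=\Gamma\theta_{\mathcal N}-G_{\mathcal{AA}}^{-1}\mu,\qquad d=b-(\theta_{\mathcal A}+\zeta+D,\,0),\qquad\mathcal E=E\|d\|_Q^2.$$

Then $d_{\mathcal N}=b_{\mathcal N}$ and $\operatorname{var}U_j=H_{jj}$. Under either (B) or (N), we have $E\|d\|^2\le C\mathcal E$ and $P(\|\zeta\|_\infty>T)=\rho$.

Put $\gamma=X^{\mathrm T}(y-Xb)$. The Kuhn–Tucker conditions, which characterize $b$, state that $|\gamma_j|\le t_j$, with $\gamma_j=t_j\operatorname{sgn}b_j$ if $b_j\ne0$. Since $X^{\mathrm T}e=G(\zeta,0)+(0,U)$, direct calculation gives

$$\gamma=(\mu,V)-Gd,\qquad d_{\mathcal A}=-\Gamma b_{\mathcal N}-G_{\mathcal{AA}}^{-1}(\gamma_{\mathcal A}-\mu). \tag{4.1}$$

If $Q=I$, put $v=\theta_{\mathcal N}+\Gamma^{\mathrm T}D$ and $g=-G_{\mathcal{AA}}^{-1}D$. The optimality conditions for $\mu$ give $g_j\ge0$ and $g_j\mu_j=0$, and comparison with the zero vector gives $\|D\|\le\|\Gamma\theta_{\mathcal N}\|$. If $Q=G$, put $v=H\theta_{\mathcal N}$ and $g=0$. The columns of $\Gamma$ have norm at most $C$, so in both cases

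$$\|v\|_\infty+\|g\|+\|D\|_\infty+\|\mu\|\le C\delta. \tag{4.2}$$

By (4.1), $(D,-\theta_{\mathcal N})^{\mathrm T}Qd=-v^{\mathrm T}b_{\mathcal N}+g^{\mathrm T}\gamma_{\mathcal A}$. Put $L=Q(\zeta,0)$. Expanding the square of $b-\theta=(\zeta+D,-\theta_{\mathcal N})+d$, we obtain

$$R(t)=R_0+\mathcal E-2E(v^{\mathrm T}b_{\mathcal N})+2E(g^{\mathrm T}\gamma_{\mathcal A})+2E(L^{\mathrm T}d), \tag{4.3}$$

where $R_0=E\|(\zeta+D,-\theta_{\mathcal N})\|_Q^2$ does not depend on $t$.

Let $\mathcal F=\{j\in\mathcal A:b_j\le0\}$, and let $k=|\mathcal F|+\#\{j\in\mathcal N:b_j\ne0\}$. If $\|\zeta\|_\infty\le2T$ and $j\in\mathcal F$, then $|d_j|\ge\theta_{\min}-2T-C\delta\ge T$. Hence

$$|\mathcal F|\le\|d\|^2/T^2\quad\text{whenever }\|\zeta\|_\infty\le2T. \tag{4.4}$$

**Lemma.** *Under the conditions of Theorem 1,*

$$Ek\le CT^2\mathcal E+\rho, \tag{4.5}$$

$$|E(L^{\mathrm T}d)|\le\tfrac18\mathcal E+\rho. \tag{4.6}$$

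The lemma is proved in Steps 2–4.

*Step 2: Proof of the lemma under (N).* Fix $j\in\mathcal N$, and let $X_{(j)}$ be the $j$th column of $X$. Write $e=uX_{(j)}+e^\perp$, where $u=W/G_{jj}$ and $W=X_{(j)}^{\mathrm T}e$. Then $u$ is ${\rm N}(0,G_{jj}^{-1})$ and independent of $e^\perp$.

Adding the same number to $u$ and to $b_j$ leaves $\gamma$ unchanged. It therefore preserves the Kuhn–Tucker conditions as long as $b_j$ keeps its sign. By almost sure uniqueness, conditional on $e^\perp$ we have

$$b_j=(u-a_+)_+-(a_--u)_+$$

for almost every $u$ and some $-\infty\le a_-\le a_+\le\infty$. Integration by parts gives $P(b_j\ne0)=E(Wb_j)$. Also,

$$2|Wb_j|\le I(b_j\ne0)+T^2b_j^2+b_j^2+W^2I(|W|>T).$$

Thus $P(b_j\ne0)\le2T^2Eb_j^2+\rho$. Summing over $j$ and using (4.4) proves (4.5).

For (4.6), condition on the projection of $e$ orthogonal to the columns of $X_{\mathcal A}$. This projection determines $V$ and is independent of $\zeta$. Let $\mathcal B$ be the ball $\|\zeta\|\le\theta_{\min}/48$.

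Suppose that, for some $\zeta\in\mathcal B$, there is a solution with $\|d\|\le\theta_{\min}/3$. The same $d$ then gives a solution for every $\zeta\in\mathcal B$, because $\gamma$ in (4.1) is unchanged and $b_{\mathcal A}$ stays positive. By symmetry, the conditional mean of $\zeta^{\mathrm T}d_{\mathcal A}I(\zeta\in\mathcal B)$ is zero. If there is no such $\zeta$, then $\|d\|>\theta_{\min}/3$ throughout $\mathcal B$, and so $|\zeta^{\mathrm T}d_{\mathcal A}|\le\|d\|^2/16$ there.

Outside $\mathcal B$ we use $|\zeta^{\mathrm T}d_{\mathcal A}|\le\|d\|^2/16+4\|\zeta\|^2$. Since $E\|\zeta\|\le(Ks)^{1/2}$ and $\theta_{\min}\ge C_0(T+s^{1/2})$, Gaussian concentration gives $E\{\|\zeta\|^2I(\zeta\notin\mathcal B)\}=\rho$. This proves (4.6).

*Step 3: Proof of (4.5) under (B).* We use the following Cramér-type bound (Fan, Grama and Liu (2013, Theorems 2.1 and 2.2)). Let $W$ have variance 1 and be a sum of independent, zero-mean variables, each bounded in absolute value by $B\le\frac12$. Then, with absolute constants,

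$$\Big|\log\frac{P(W>x)}{1-\Phi(x)}\Big|\le C\{x^3B+(1+x)B|\log B|\},\qquad0\le x\le c/B. \tag{4.7}$$

Applied to $\pm U_j/H_{jj}^{1/2}$, it shows that

$$\tfrac12\le\frac{P(\pm U_j>x)}{1-\Phi(x/H_{jj}^{1/2})}\le2,\qquad0\le x\le T. \tag{4.8}$$

It follows that, for every real $x$,

$$P(\pm U_j>x-3/T)\le CP(\pm U_j>x)+\rho. \tag{4.9}$$

Indeed, for $x\le3/T$ the probability on the right is at least $c$. For $3/T<x\le T$, use (4.8) and the fact that the standard normal hazard rate at $u\ge0$ is at most $1+u$. For $x>T$ the left side is $\rho$. Since $V_j-U_j$ is nonrandom, (4.9) also holds for $V_j$.

Let $k_0=\#\{j\in\mathcal N:|V_j|>t_j-2/T\}$. By (4.1), $|V_j|>t_j+1/T$ implies $|(Gd)_j|>1/T$. Therefore

$$Ek_0\le C\sum_{j\in\mathcal N}P(|V_j|>t_j+1/T)+\rho\le CT^2\mathcal E+\rho. \tag{4.10}$$

If $j\in\mathcal N$ and $b_j\ne0$, then $|\gamma_j|=t_j$. So either $j$ is counted by $k_0$, or $|(Gd)_j|\ge2/T$. Together with (4.4), this gives

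$$k\le k_0+CT^2\|d\|^2\quad\text{whenever }\|\zeta\|_\infty\le2T. \tag{4.11}$$

As $k\le p$ always, (4.5) follows.

*Step 4: Proof of (4.6) under (B).* Now $\zeta$ and $U$ are uncorrelated but need not be independent. We alter a small fraction of the errors, so that an exact integration by parts becomes possible.

The zero-bias distribution of $e_1$ has density $x\mapsto E\{e_1I(e_1>x)\}$, which is supported in $[-M,M]$. A variable $e^\circ$ with this distribution satisfies $E\{e_1f(e_1)\}=Ef'(e^\circ)$ for all Lipschitz $f$ (Goldstein and Reinert (1997)).

Let $c_1\in(0,1)$ be a constant to be chosen; the constants in this step do not depend on it. Put $\eta=c_1T^{-3}$ and $\omega=\eta^2/(MT)^2$. If $C_0\ge c_1^{-4}$, then

$$h^{1/2}M\le\eta/T^2,\qquad h/\omega\le\eta^2. \tag{4.12}$$

Take zero-bias variables $e_i^\circ$ and Bernoulli variables $\chi_i$ with mean $\omega$, independent of one another and of $e$. Define

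$$e_i'=(1-\chi_i)e_i+\chi_ie_i^\circ,\qquad\widehat G=\omega^{-1}\sum_i\chi_iX_iX_i^{\mathrm T}.$$

For the rest of this step, a prime indicates that $e$ has been replaced by $e'$. Put $L_1=L_{\mathcal N}-\Gamma^{\mathrm T}L_{\mathcal A}$ and $L_2=-G_{\mathcal{AA}}^{-1}L_{\mathcal A}$. Let $\mathcal G$ be the event on which

$$\|\zeta\|_\infty,\ \|L_1\|_\infty,\ \|L_2\|_\infty\le T,\qquad\|\zeta'-\zeta\|_\infty,\ \|U'-U\|_\infty\le\eta,\qquad\|\widehat G-G\|\le\eta T.$$

We claim that $P(\mathcal G^c)=\rho$. The first group of inequalities concerns linear forms. For the second, let $\|a\|\le C$. The variable $a^{\mathrm T}X^{\mathrm T}(e'-e)$ has mean zero because the columns of $X$ sum to zero. Its variance is at most $C\omega M^2=C\eta^2/T^2$, and by (4.12) its centered summands are bounded by $C\eta/T^2$. Bernstein's inequality applies.

For the third we use the matrix Bernstein inequality (Tropp (2012, Theorem 1.4)). It states that independent, zero-mean, symmetric $p\times p$ matrices $A_i$ with $\|A_i\|\le B$ and $\|\sum EA_i^2\|\le w$ satisfy

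$$P\Big(\Big\|\sum A_i\Big\|>x\Big)\le2p\exp\{-x^2/(2w+2Bx/3)\}.$$

For $A_i=(\chi_i/\omega-1)X_iX_i^{\mathrm T}$, (4.12) allows $B=\eta^2$ and $w=K\eta^2$. This proves the claim. Computing the expected squared Frobenius norm also gives $E\|\widehat G-G\|^2\le Kp$.

Next we compare $d$ with $d'$. The Kuhn–Tucker conditions imply $(\gamma'-\gamma)^{\mathrm T}(b'-b)\ge0$. By (4.1), this reads

$$\|d'-d\|_G^2\le(\gamma'-\gamma)_{\mathcal A}^{\mathrm T}(\zeta'-\zeta)+(U'-U)^{\mathrm T}(b'-b)_{\mathcal N}. \tag{4.13}$$

The vector $\xi=((\gamma'-\gamma)_{\mathcal A},(b'-b)_{\mathcal N})$ has at most $k+k'$ nonzero components, because $\gamma_j=\gamma_j'=t_j$ on $\mathcal A\setminus(\mathcal F\cup\mathcal F')$. Also $\|\xi\|\le C\|d'-d\|$. On $\mathcal G$ the right side of (4.13) is at most $\eta\|\xi\|_1$, and hence

$$\|d'-d\|^2\le C\eta^2(k+k'),\qquad\|\xi\|_1\le C\eta(k+k'). \tag{4.14}$$

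On $\mathcal G$ we have $\|V'-V\|_\infty\le1/T$ and $\|\zeta'\|_\infty\le2T$. The argument for (4.11) therefore gives $k'\le k_0+CT^2\|d'\|^2$. By (4.14),

$$k+k'\le2k_0+CT^2\|d\|^2+CT^2\eta^2(k+k')\quad\text{on }\mathcal G.$$

The last term can be absorbed on the left, since $T\eta\le T^{-2}$. Using (4.10), and then (4.4) for $e'$ together with (4.14), we obtain

$$E(k+k')\le CT^2\mathcal E+\rho,\qquad E|\mathcal F'|\le CT^{-2}\mathcal E+\rho. \tag{4.15}$$

By (4.1), $L^{\mathrm T}(d'-d)=(L_2,L_1)^{\mathrm T}\xi$, which on $\mathcal G$ is at most $CT\eta(k+k')$ in absolute value. Inequality (4.13) always gives $\|d'-d\|\le C(\|\zeta'-\zeta\|+\|U'-U\|)$, so $E\|d'-d\|^2\le Cp$. Since $E\|L\|^4\le Cp^2$, Hölder's inequality shows that $\mathcal G^c$ contributes $\rho$. Thus

$$E|L^{\mathrm T}(d'-d)|\le Cc_1\mathcal E+\rho. \tag{4.16}$$

It remains to bound $E(L^{\mathrm T}d')$. For an index set $\mathcal S$, let $J_{\mathcal S}$ be $G_{\mathcal{SS}}^{-1}$ padded with zeros to size $p\times p$. Then $L=\sum_ie_iQJ_{\mathcal A}X_i$.

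By (4.13), $d$ is a Lipschitz function of $e$. As $e_i$ alone varies, the set on which $b$ has a given sign vector is an interval, because the Kuhn–Tucker conditions for that sign vector are convex constraints. Hence, except at finitely many values of $e_i$,

$$\partial d/\partial e_i=(J_{\mathcal S}-J_{\mathcal A})X_i,$$

where $\mathcal S$ is the support of $b$.

Given $\chi_i=1$, the variable $e_i$ is independent of $e'$ and has mean zero. Given $\chi_i=0$, the zero-bias identity applies to the $i$th coordinate. Consequently, for Lipschitz $f$,

$$E\{e_if(e')\}=(1-\omega)E\{\partial_if(e')\mid\chi_i=1\}=(1-\omega)\,\omega^{-1}E\{\chi_i\,\partial_if(e')\}.$$

Applying this to $f=X_i^{\mathrm T}J_{\mathcal A}Qd$ and summing over $i$ gives

$$E(L^{\mathrm T}d')=(1-\omega)\,E\operatorname{tr}\{Q(J_{\mathcal S'}-J_{\mathcal A})\widehat GJ_{\mathcal A}\}. \tag{4.17}$$

Each $J_{\mathcal S}$ has norm at most $K$. For nested sets $\mathcal S_1\subset\mathcal S_2$, the matrix $J_{\mathcal S_2}-J_{\mathcal S_1}$ has rank $|\mathcal S_2\setminus\mathcal S_1|$, because $XJ_{\mathcal S}X^{\mathrm T}$ is the projection onto the columns in $\mathcal S$. Passing through $\mathcal S'\cup\mathcal A$, we see that $J_{\mathcal S'}-J_{\mathcal A}$ has rank at most $k'$. Replacing $\widehat G$ by $G$ therefore changes the trace in (4.17) by at most $Ck'\|\widehat G-G\|$.

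The matrix $(J_{\mathcal S'}-J_{\mathcal A})G$ annihilates the coordinate vectors indexed by $\mathcal A\cap\mathcal S'$. So $(J_{\mathcal S'}-J_{\mathcal A})GJ_{\mathcal A}$ has rank at most $|\mathcal F'|$, and the trace after replacement is at most $C|\mathcal F'|$ in absolute value. By (4.15),

$$|E(L^{\mathrm T}d')|\le CE|\mathcal F'|+C\eta T\,Ek'+\rho\le C(T^{-2}+c_1)\mathcal E+\rho.$$

Combine this with (4.16). Choosing $c_1$ small, and then $C_0$ large, proves (4.6).

*Step 5: Completion.* Since $2\|b_{\mathcal N}\|_1\le k/T+T\|d\|^2$, result (4.5) gives $E\|b_{\mathcal N}\|_1\le CT\mathcal E+\rho$.

For $j\in\mathcal A\setminus\mathcal F$ we have $g_j\gamma_j=g_jt_j\ge0$. For $j\in\mathcal F$ we have $g_j\gamma_j=-g_j(Gd)_j$, because $g_j\mu_j=0$. Moreover $\|(Gd)_{\mathcal A}\|\le C\|Xd\|\le C(\|d\|+\|b_{\mathcal N}\|_1)$. Hence, by (4.2),

$$g^{\mathrm T}\gamma_{\mathcal A}\ge-C\delta\{I(\mathcal F\ne\emptyset)+\|d\|^2+\|b_{\mathcal N}\|_1\}.$$

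By (4.4), $P(\mathcal F\ne\emptyset)\le C\mathcal E+\rho$. Substituting these bounds and (4.6) into (4.3), we find that for large $C_0$,

$$R(t)\ge R_0+(\tfrac34-C\delta T)\mathcal E-\rho\ge R_0+\tfrac12\mathcal E-\rho. \tag{4.18}$$

Now consider the penalty vector equal to $\mu$ on $\mathcal A$ and to infinity on $\mathcal N$. For this vector, $d=0$ satisfies the Kuhn–Tucker conditions whenever $\|\zeta\|_\infty\le T$. In all cases $|\gamma_j|\le\mu_j$ on $\mathcal A$, so $\|d\|\le C$ by (4.1) and (4.2). Thus $\inf R\le R_0+\rho$.

For $t$ as in the theorem, (4.18) now gives $\mathcal E=\rho$. Since $\|G\|\le Kp$, also $E\|Gd\|^2=\rho$. On the event $\mathcal F=\emptyset$, which has probability at least $\frac12$, we have $t_{\mathcal A}-\mu=-(Gd)_{\mathcal A}$. Hence $\|t_{\mathcal A}-\mu\|^2=\rho$, which yields the second part of (3.2).

Finally, let $j\in\mathcal N$ and suppose that $t_j+1\le T$. Inequality (4.8) holds trivially under (N). In both cases, therefore,

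$$\tfrac12\big[1-\Phi\{K^{1/2}(t_j+1)\}\big]\le\min_\pm P(\pm U_j>t_j+1)\le P(|V_j|>t_j+1)\le E\|Gd\|^2=\rho.$$

This forces $t_j\ge cT$, and proves the first part of (3.2). ∎

### 4.2. Proof of Theorem 2

After changing signs, we may suppose that $\beta_j^0>0$ on $\mathcal A$. We use the notation (3.1) and write $t=\tilde\lambda/(2\hat\sigma m^{1/2})$, so that $\hat\lambda=2\hat\sigma n^{1/2}t$.

*Step 1: The pilot and its residuals.* By (3.4), with probability tending to 1, truncating the errors at $\sigma M_n$ changes none of them. Since $\sum_ix_i=0$, recentering the truncated errors does not change $\sum_ix_i\epsilon_i$. Bernstein's inequality, with $pM_n^2\ell=o(n)$, therefore gives the following. For any $O(p)$ nonrandom vectors $a$ with $\|a\|\le C$, with probability tending to 1,

$$\max_a\Big|n^{-1/2}\sum_i(a^{\mathrm T}x_i)\epsilon_i\Big|\le C\sigma\ell^{1/2}. \tag{4.19}$$

Next, $\hat\epsilon_i=\epsilon_i-\bar\epsilon-x_i^{\mathrm T}(\tilde\beta-\beta^0)$. The last term is a weighted sum of the errors, with weights bounded by $Cp/n$ and variance at most $C\sigma^2p/n$. The same argument bounds its maximum over $i$ by

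$$O_p\{(p\log n/n)^{1/2}+M_np\log n/n\}.$$

This is $o_p(M_n)$, since $p\log p=o(n)$ implies $p\log n=o(n)$. Also, $\sum\epsilon_i^2-\sum\hat\epsilon_i^2$ is nonnegative with mean $(p+1)\sigma^2$. Consequently

$$\hat\sigma\to\sigma\ \text{in probability},\qquad P\big(\max_i|\hat\epsilon_i|\le2M_n\hat\sigma\big)\to1. \tag{4.20}$$

This step has used only (3.3), (3.4) and $m\le n$.

*Step 2: Application of Theorem 1.* Take $T=T_0\ell^{1/2}$, where $T_0$ is a large constant depending on $K$, and take $M=2M_n$. Since $h\le4Kp/m$, condition (3.4) gives $hM^2T^{14}\to0$.

By (4.19), with probability tending to 1, the supremum norms of $\theta-m^{1/2}\beta^0/\hat\sigma$, $H\theta_{\mathcal N}$ and $\Gamma\theta_{\mathcal N}$ are at most $C(m\ell/n)^{1/2}$. Further, $E\|\Gamma\tilde\beta_{\mathcal N}\|^2\le C\sigma^2s/n$, because $\Gamma$ has $s$ rows and bounded norm. Thus $\|\Gamma\theta_{\mathcal N}\|=O_p\{(ms/n)^{1/2}\}$, which is $o_p(T^{-1})$ under the extra condition imposed when $Q=I$.

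If $C_1$ is large enough, given $T_0$, then (3.5) implies that $C_0T\delta\le1$ and $\theta_{\min}\ge C_0T$ with probability tending to 1. Also $\tau\le\exp(-T^2)$. Case (B) of Theorem 1 applies conditionally on $\mathcal Z$. With probability tending to 1, it gives

$$\min_{j\in\mathcal N}t_j\ge c_0T_0\ell^{1/2},\qquad\|t_{\mathcal A}-\mu\|\le\exp(-\ell). \tag{4.21}$$

Here $\mu=0$ if $Q=G$, and $\|\mu\|\le2K\|\Gamma\theta_{\mathcal N}\|$ if $Q=I$. This proves (a).

*Step 3: The final estimator.* Consider

$$\beta^\dagger=\hat\beta^{\rm or}-n^{-1/2}\hat\sigma\,(\Sigma_{\mathcal{AA}}^{-1}t_{\mathcal A},\,0). \tag{4.22}$$

By (3.5), (4.19) and (4.21), its components in $\mathcal A$ are positive with probability tending to 1. The quantity $n^{-1/2}\sum_ix_{ij}(Y_i-\bar Y-x_i^{\mathrm T}\beta^\dagger)$ equals $\hat\sigma t_j$ for $j\in\mathcal A$. For $j\in\mathcal N$ it equals

$$n^{-1/2}\sum_i(x_{ij}-\Sigma_{j\mathcal A}\Sigma_{\mathcal{AA}}^{-1}x_{i\mathcal A})\epsilon_i+\hat\sigma\,\Sigma_{j\mathcal A}\Sigma_{\mathcal{AA}}^{-1}t_{\mathcal A}. \tag{4.23}$$

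With probability tending to 1, all the quantities (4.23) are at most $C\sigma\ell^{1/2}$ in absolute value. For large $T_0$ this bound is strictly less than $\hat\sigma t_j$. So $\beta^\dagger$ satisfies the Kuhn–Tucker conditions for $S_{\hat\lambda}$.

All minimizers have the same fitted values, and the strict inequalities force them to vanish on $\mathcal N$. Since $\Sigma_{\mathcal{AA}}$ is nonsingular, $\bar\beta=\beta^\dagger$. Parts (b) and (c) follow from (4.21) and (4.22). The normal limit follows from (c) and Lindeberg's theorem, because the standardized weights in $a^{\mathrm T}\hat\beta^{\rm or}_{\mathcal A}$ are uniformly $O\{(p/n)^{1/2}\}$. ∎

### 4.3. Proof of the Corollary

Let $\check e_i$ be $e_iI(|e_i|\le m^{1/4})$, centered and scaled to have conditional mean 0 and variance 1. Let $\check R$ be the corresponding risk. Since $\max_i|\hat\epsilon_i-\epsilon_i|=o_p(1)$ and $E\epsilon_1^2<\infty$, we have $E\{(e_1-\check e_1)^2\mid\mathcal Z\}=o_p(1)$.

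By (4.13), which holds for any two error vectors, $b$ is a Lipschitz function of $X^{\mathrm T}e$, uniformly in the penalties. Hence $\sup|R^{1/2}-\check R^{1/2}|=o_p(1)$. As $R(0)=\operatorname{tr}(QG^{-1})$ is bounded, the chosen $t$ satisfies $\check R(t)\le\inf\check R+o_p(1)$.

For the errors $\check e_i$ we have $hM^2=O_p(m^{-1/2})$. Also $\delta\to0$ and $\theta_{\min}\to\infty$ in probability. For each fixed, large $T$, Theorem 1 therefore applies to $\check R$ with probability tending to 1. It follows that $t_j\to\infty$ on $\mathcal N$ and $t_{\mathcal A}\to0$, in probability. Step 3 of Section 4.2 completes the proof, since the quantities (4.23) are now $O_p(1)$. ∎

### 4.4. Proof of Theorem 3

*Step 1: Reduction of (a) to one coordinate.* When $G=I$, the risk $R$ is a sum over coordinates, and each $t_j$ minimizes its own term. Applying Theorem 1 to each single column in $\mathcal A$, with $T=T_0\ell^{1/2}$, gives $\|t_{\mathcal A}\|\le p^{1/2}\exp(-\ell)\to0$ with probability tending to 1.

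Since $\Sigma=I$, the value $n^{1/2}\bar\beta_j/\hat\sigma$ is obtained by soft thresholding $z_j=n^{1/2}\tilde\beta_j/\hat\sigma$ at level $t_j$. It remains to decide whether $t_j\ge|z_j|$ for all $j\in\mathcal N$.

Put $z=\max_{j\in\mathcal N}|z_j|$. The variables $\hat\sigma z_j/\sigma$, $j\in\mathcal N$, are independent standard normals, so $z^2/(2\log q)\to1$ in probability. By passing to subsequences, we may fix a realization along which this convergence holds and the residual bound in (4.20) holds eventually. Then

$$z\to\infty,\qquad z=O(\ell^{1/2}),\qquad(m/n)^{1/2}z^2\to2\alpha^{1/2}. \tag{4.24}$$

Expectations in Steps 2 and 3 are conditional on the data.

*Step 2: Expansion of the risk.* For $j\in\mathcal N$, put $\vartheta=|\theta_j|=(m/n)^{1/2}|z_j|$ and $W=\operatorname{sgn}(\theta_j)X_{(j)}^{\mathrm T}e$. The risk of threshold $x$, minus $\vartheta^2$, is

$$f(x)=E(W+\vartheta-x)_+^2-2\vartheta E(W+\vartheta-x)_++E(-W-\vartheta-x)_+^2+2\vartheta E(-W-\vartheta-x)_+.$$

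Note that $f(\infty)=0$ and

$$f(x)\ge-\vartheta^2P(|W|>x-\vartheta). \tag{4.25}$$

The summands of $W$ are uniformly $o(\ell^{-7/2})$. Let $T$ be any fixed multiple of $\ell^{1/2}$. By (4.7), $P(\pm W>x)\sim1-\Phi(x)$ uniformly in $j$ and in $0\le x\le T$. Bernstein's inequality gives $P(\pm W>x)\le\exp(-Tx/4)$ for $x\ge T$.

Let $a\to\infty$ with $a=O(\ell^{1/2})$, and choose $T\ge2a$. Integrating these tail probabilities gives

$$E(\pm W-a)_+\sim a^{-2}\phi(a),\qquad E(\pm W-a)_+^2\sim2a^{-3}\phi(a),$$

where $\phi=\Phi'$. Now let $x\to\infty$ with $x=O(\ell^{1/2})$, and suppose that $u=x\vartheta$ is bounded. Then $\phi(x\mp\vartheta)\sim\phi(x)\exp(\pm u)$, and so

$$f(x)=4x^{-3}\phi(x)\{\cosh u-u\sinh u+o(1)\}. \tag{4.26}$$

The function $\cosh u-u\sinh u$ is positive for $0\le u<\kappa$ and negative for $u>\kappa$.

*Step 3: Completion of (a).* Let $\alpha<\kappa^2/4$. Then $\vartheta\to0$ uniformly in $j\in\mathcal N$. Suppose that $t_j\le z$ for some $j=j(n)\in\mathcal N$, along a subsequence. If $t_j$ is bounded along a further subsequence, then $\liminf f(t_j)>0$, because $W$ is asymptotically standard normal. If $t_j\to\infty$, then $\limsup t_j\vartheta\le2\alpha^{1/2}<\kappa$ by (4.24), and (4.26) gives $f(t_j)>0$ eventually. Both cases contradict $f(t_j)\le f(\infty)=0$. Hence $\bar\beta_{\mathcal N}=0$ eventually, and (2.2) follows.

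Now let $\alpha>\kappa^2/4$, and take $j\in\mathcal N$ with $|z_j|=z$. We show that eventually no $x\ge z$ minimizes $f$, so that $\bar\beta_j\ne0$. It suffices to treat three kinds of subsequence.

(i) Suppose $\vartheta\to0$. Fix $u\in(\kappa,2\alpha^{1/2})$ and put $x_0=u/\vartheta$. Then $x_0\to\infty$ and $\lim x_0/z<1$. By (4.26), $f(x_0)$ is negative and of exact order $x_0^{-3}\phi(x_0)$. By (4.25), $\inf_{x\ge z}f(x)\ge-\phi(z-1)$ eventually, and $\phi(z-1)=o\{x_0^{-3}\phi(x_0)\}$.

(ii) Suppose $\vartheta$ has a finite, positive limit. By (4.25), $\inf_{x\ge z}f(x)\ge-o(1)$. For fixed $x_0$, the value $f(x_0)$ converges to its counterpart for normal $W$, since $EW^4$ is bounded. That limit is negative for large $x_0$, because the second term in $f$ then dominates the other three.

(iii) Suppose $\vartheta\to\infty$. Since $\vartheta\le z$, thresholding at $x\ge z$ gives an estimate no larger than $|W|$ in absolute value. Its risk is at least $(\vartheta-1)^2$, whereas the risk at $x=0$ is 1.

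This proves (a).

*Step 4: Proof of (b).* Both $R$ and $S_\lambda$ separate over the pairs $(j,s+j)$. For each pair, $\Gamma=\frac12$, $\mu=\frac12(\theta_{s+j})_+$ and $\delta=\frac32|\theta_{s+j}|$. By (4.19), with probability tending to 1, all these values of $\delta$ are at most $C(m\ell/n)^{1/2}$.

Steps 2 and 3 of Section 4.2 therefore apply to every pair simultaneously, with $T=T_0\ell^{1/2}$ and with no condition on $ms$. With probability tending to 1, all signs are correct and

$$\max_{j\le s}\big|n^{1/2}(\bar\beta_j-\hat\beta_j^{\rm or})+\tfrac12m^{1/2}(\tilde\beta_{s+j})_+\big|\le\hat\sigma\exp(-\ell). \tag{4.27}$$

The variables $n^{1/2}\tilde\beta_{s+j}$ are independent ${\rm N}(0,4\sigma^2/3)$, and $s^{1/2}\exp(-\ell)\to0$. The law of large numbers gives (3.6), which shows that (2.2) requires $ms=o(n)$. Conversely, (4.27) gives $n\|\bar\beta-\hat\beta^{\rm or}\|^2=O_p(ms/n)+o_p(1)$. ∎

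### 4.5. Proof of Theorem 4

Again suppose that $\beta_j^0>0$ on $\mathcal A$, and take $T=T_0\ell^{1/2}$. The condition on the pilot gives $T\delta=O_p\{(m\ell)^{1/2}r_n\}=o_p(1)$ and $\theta_{\min}\ge m^{1/2}\beta_{\min}/\hat\sigma-o_p(1)$. For large $C_1$, case (N) of Theorem 1 applies with probability tending to 1. It yields (4.21), with $\|\mu\|=O_p(m^{1/2}r_n)$.

The components of $n^{1/2}(\hat\beta^{\rm or}-\beta^0)$, and the sums in (4.23), are linear combinations of the errors whose weight vectors have norm at most $C$. By the sub-Gaussian assumption, they are all at most $C\sigma\ell^{1/2}$ in absolute value with probability tending to 1. Also $\|\Sigma_{\mathcal{AA}}^{-1}\Sigma_{\mathcal Aj}\|\le C$ for $j\in\mathcal N$, and $n\beta_{\min}^2\ge C_1\sigma^2\ell$ because $m\le n$.

These are the only facts needed in Step 3 of Section 4.2. With probability tending to 1, $\bar\beta$ is therefore unique, has the correct signs, and is given by (4.22). The stated rate follows. ∎

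## References

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705-1732.

Chatterjee, A. and Lahiri, S. N. (2011). Bootstrapping lasso estimators. *J. Amer. Statist. Assoc.* **106**, 608-625.

Chatterjee, A. and Lahiri, S. N. (2013). Rates of convergence of the adaptive LASSO estimators to the oracle distribution and higher order refinements by the bootstrap. *Ann. Statist.* **41**, 1232-1259.

Chetverikov, D., Liao, Z. and Chernozhukov, V. (2021). On cross-validated Lasso in high dimensions. *Ann. Statist.* **49**, 1300-1317.

Chetverikov, D. and Sørensen, J. R.-V. (2021). Selecting penalty parameters of high-dimensional M-estimators using bootstrapping after cross-validation. arXiv:2104.04716.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* **42**, 819-849.

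Fan, X., Grama, I. and Liu, Q. (2013). Cramér large deviation expansions for martingales under Bernstein's condition. *Stochastic Process. Appl.* **123**, 3919-3942.

Fan, Y. and Tang, C. Y. (2013). Tuning parameter selection in high dimensional penalized likelihood. *J. Roy. Statist. Soc. Ser. B* **75**, 531-552.

Fathi, M., Goldstein, L., Reinert, G. and Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.* **50**, 2737-2766.

Feng, Y. and Yu, Y. (2019). The restricted consistency property of leave-$n_v$-out cross-validation for high-dimensional variable selection. *Statist. Sinica* **29**, 1607-1630.

Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* **7**, 935-952.

Guo, Y., Weng, H. and Maleki, A. (2022). Signal-to-noise ratio aware minimaxity and higher-order asymptotics. arXiv:2211.05954.

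Hall, P., Lee, E. R. and Park, B. U. (2009). Bootstrap-based penalty choice for the lasso, achieving oracle performance. *Statist. Sinica* **19**, 449-471.

Huang, J., Ma, S. and Zhang, C.-H. (2008). Adaptive Lasso for sparse high-dimensional regression models. *Statist. Sinica* **18**, 1603-1618.

Shao, J. (1996). Bootstrap model selection. *J. Amer. Statist. Assoc.* **91**, 655-665.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* **58**, 267-288.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55**, 2183-2202.

Wu, Y. and Wang, L. (2020). A survey of tuning parameter selection for high-dimensional regression. *Annu. Rev. Stat. Appl.* **7**, 209-226.

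Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**, 894-942.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101**, 1418-1429.

Zou, H., Hastie, T. and Tibshirani, R. (2007). On the "degrees of freedom" of the lasso. *Ann. Statist.* **35**, 2173-2192.
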